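# G²N² and 3-WL: a proof in four sums

Claude

*Autonomous unpublished manuscript*

## Abstract

Piquenot et al. derived the Graph Neural Network G²N² from a small Context-Free Grammar (CFG) of matrix operations. Their main theorem states that the network produces every word of the grammar and has the expressive power of the third-order Weisfeiler-Lehman (3-WL) test. The original argument combines Geerts' characterisation of the matrix language MATLANG with a sequence of grammar reductions. This paper gives a short proof that uses neither. We match two pairs of nodes when no word tells them apart. Four summation identities and an elementary counting lemma then show that 3-WL cannot tell them apart either. The proof is self-contained, covers disconnected and attributed graphs, and needs no approximation by MLPs. The 3-WL characterisation of MATLANG and the validity of the grammar reduction follow from it.

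## 1 Introduction

The Weisfeiler-Lehman (WL) tests [1] are the usual yardstick for the ability of a Graph Neural Network (GNN) to separate graphs. The third level is of special interest because it can be reached with matrices alone. Maron et al. [2] showed this for their PPGN model, by simulating each round of the test with matrix products and with MLPs that approximate polynomials.

A second line of work starts from the matrix language MATLANG [3]. Geerts [4] proved that its fragment $\mathrm{ML}(\mathcal L_3)$ separates the same graphs as 3-WL. Piquenot et al. [5] turned this fragment into a CFG, reduced the CFG to six rules, and built G²N² from those rules. They concluded that G²N² produces all matrices and vectors of the reduced grammar and is as expressive as 3-WL. The first claim is an easy induction. The second inherits the whole of Geerts' proof, and it also requires eliminating scalars, row vectors, outer products and transposition from the language.

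In this paper, we go from the reduced grammar to 3-WL directly. We never build an expression for the colours of any round. Instead, we check once that the information held by all words together cannot be refined by the test.

The paper contributes **(i)** this direct argument; **(ii)** a complete proof of the theorem of [5], in both directions and with node and edge features; **(iii)** as by-products, the two results on which the original proof rests.

Section 2 fixes the definitions. Section 3 gives the proof and compares it with earlier ones. Appendix A proves the standard reformulation of 3-WL that we use, so that no step depends on a cited result.

## 2 From Weisfeiler-Lehman and MATLANG to stable relations and words

Let $\mathcal G$ be an undirected graph on a set $\mathcal V$ of $n\ge1$ nodes. Its *matrix inputs* are the adjacency matrix $A$ and the edge feature matrices, if any. All of them are symmetric. Its *vector inputs* are the all-ones vector $\mathbf 1$ and the node feature vectors, if any. The *type* of a pair $(u,v)$ records whether $u=v$, the $(u,v)$ entry of each matrix input, and the $u$ and $v$ entries of each vector input.

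We compare $\mathcal G$ with a graph $\mathcal G'$ having the same feature channels. For an expression $P$, we write $P$ for its value on $\mathcal G$ and $P'$ for its value on $\mathcal G'$.

**Definition 1 (Stable relation).** A non-empty relation $\sim$ between $\mathcal V^2$ and $\mathcal V'^2$ is *stable* if, whenever $(u,v)\sim(u',v')$:

- **(S1)** the two pairs have the same type;
- **(S2)** there is a bijection $\pi:\mathcal V\to\mathcal V'$ such that $(u,w)\sim(u',\pi w)$ and $(w,v)\sim(\pi w,v')$ for all $w\in\mathcal V$.

The next statement is the classical fixed-point, or bijective game, form of the test [6, 7]. It is proved in Appendix A.

**Proposition 1.** *3-WL fails to distinguish $\mathcal G$ and $\mathcal G'$ if and only if a stable relation exists.*

**Definition 2 (MATLANG [3]).** MATLANG expressions are built from the inputs by matrix product, Hadamard product $\odot$, transposition, $\mathrm{diag}$, $\mathbf 1$, trace, addition, scalar multiplication and pointwise functions. The fragment $\mathrm{ML}(\mathcal L_3)$ allows only the first five operations. A *sentence* is a scalar-valued expression.

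**Definition 3 (Reduced grammar [5]).** The grammar r-$G_{\mathcal L_3}$ has the rules

$$
V_c\to MV_c \mid \mathbf 1,\qquad\quad M\to (M\odot M)\mid MM\mid \mathrm{diag}(V_c)\mid A .
$$

Features, when present, are additional terminals. Expressions derived from $V_c$ are *vector words*, denoted $x,y$. Those derived from $M$ are *matrix words*, denoted $M,N$. Inputs have *height* $0$, and the height of any other word exceeds by one the largest height of its arguments.

**Definition 4 (G²N² [5]).** The slices of the tensor $\mathcal C^{(0)}$ are the matrix inputs, and the columns of $H^{(0)}$ are the vector inputs. A layer updates $(\mathcal C,H)$ to

$$
\begin{aligned}
\mathcal C^{+}&=\mathrm{MLP}_M\big(\mathcal C\,\Vert\, L_1(\mathcal C)\cdot L_2(\mathcal C)\,\Vert\, L_3(\mathcal C)\odot L_4(\mathcal C)\,\Vert\,\mathrm{diag}(L_6(H))\big),\\
H^{+}&=\mathrm{MLP}_{V_c}\big(H\,\Vert\, L_5(\mathcal C)\cdot L_7(H)\big).
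\end{aligned}
$$

Here $\Vert$ concatenates channels, the linear blocks $L_i$ and the MLPs act on the channel dimension, and the other operations act channel by channel. After the last layer, the output is computed from three multisets: the rows of $H$, the diagonal entries of $\mathcal C$ and its off-diagonal entries. Summing one column of $H$ is such a readout.

As in [5], depth and widths are free, and the MLPs are able to copy coordinates. For ReLU networks this follows from $t=\mathrm{ReLU}(t)-\mathrm{ReLU}(-t)$.

## 3 From r-$G_{\mathcal L_3}$ to 3-WL and back

The proof has three steps: **(1) equal sums give a bijection, (2) the words therefore define a stable relation, (3) every matrix computation respects a stable relation.**

### 3.1 From equal sums to a bijection

The following lemma is a classical form of Dedekind's linear independence of characters.

**Lemma 1.** *Let $\mathcal F$ be a set of real functions on $\mathcal V\sqcup\mathcal V'$ that contains the constant $1$ and is closed under products. If every $f\in\mathcal F$ has the same sum over $\mathcal V$ as over $\mathcal V'$, then there is a bijection $\pi:\mathcal V\to\mathcal V'$ with $f(\pi w)=f(w)$ for all $f\in\mathcal F$ and $w\in\mathcal V$.*

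*Proof.* Put two points in the same class when all functions of $\mathcal F$ agree on them. Fix a class $K$ and a point $p\in K$. For each $q\notin K$, choose $f_q\in\mathcal F$ with $f_q(q)\ne f_q(p)$. The indicator function of $K$ is

$$
\prod_{q\notin K}\frac{f_q-f_q(q)}{f_q(p)-f_q(q)},
$$

which expands into a linear combination of members of $\mathcal F$. Hence $|K\cap\mathcal V|=|K\cap\mathcal V'|$, and $\pi$ can be chosen class by class. ∎

### 3.2 From r-$G_{\mathcal L_3}$ to a stable relation

Besides $I=\mathrm{diag}(\mathbf 1)$, the grammar expresses three operations that are not among its rules.

- The entrywise product of $x$ and $y$ is the word $\mathrm{diag}(x)\,y$.
- The diagonal of $M$ is the word $(M\odot I)\mathbf 1$.
- The transpose of $M$ is the word $M^*$, where $(MN)^*=N^*M^*$, $(M\odot N)^*=M^*\odot N^*$, and $*$ fixes the matrix inputs and every $\mathrm{diag}(x)$.

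**Theorem 1.** *Suppose that $\mathbf 1^{\top}x=\mathbf 1^{\top}x'$ for every vector word $x$. Define $(u,v)\sim(u',v')$ by*

$$
M_{uv}=M'_{u'v'},\qquad x_u=x'_{u'},\qquad x_v=x'_{v'}\qquad\text{for all words } M \text{ and } x. \tag{1}
$$

*Then $\sim$ is stable.*

*Proof.* Lemma 1, applied to the vector words, gives nodes $u,u'$ with $x_u=x'_{u'}$ for all $x$. Diagonals of matrix words are vector words, so $(u,u)\sim(u',u')$ and $\sim$ is non-empty. Condition (S1) holds because $I$ and the inputs are words.

For (S2), fix $(u,v)\sim(u',v')$. Let $\mathcal F$ consist of the functions given by

$$
w\mapsto M_{uw}\,x_w\,N_{wv}\ \text{ on }\mathcal V,\qquad\quad w\mapsto M'_{u'w}\,x'_w\,N'_{wv'}\ \text{ on }\mathcal V',
$$

where $M,x,N$ are words and *either or both of the matrix factors may be omitted*. This set contains $1$. It is closed under products, since we can multiply factor by factor. The sum of a member over $\mathcal V$ has one of four forms:

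$$
\begin{aligned}
\sum_w M_{uw}\,x_w\,N_{wv}&=(M\,\mathrm{diag}(x)\,N)_{uv}, &\qquad \sum_w M_{uw}\,x_w&=(Mx)_u,\\
\sum_w x_w\,N_{wv}&=(N^*x)_v, & \sum_w x_w&=\mathbf 1^{\top}x .
\end{aligned}\tag{2}
$$

Each equals the corresponding sum over $\mathcal V'$: the first three by (1), and the last by hypothesis. Lemma 1 gives a bijection $\pi$ preserving every member of $\mathcal F$. In particular, for all words and all $w$,

$$
M_{uw}=M'_{u',\pi w},\qquad x_w=x'_{\pi w},\qquad N_{wv}=N'_{\pi w,v'} .
$$

Together with (1), this says that $(u,w)\sim(u',\pi w)$ and $(w,v)\sim(\pi w,v')$. ∎

### 3.3 From a stable relation to MATLANG and G²N²

The converse direction is routine, and for MATLANG it is implicit in [3]. It uses two observations about a stable relation $\sim$.

**(O1)** *We may assume that $(u,v)\sim(u',v')$ implies $(v,u)\sim(v',u')$.* Indeed, reversing all pairs gives a stable relation because the matrix inputs are symmetric, and a union of stable relations is stable.

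**(O2)** *Some bijection $\beta:\mathcal V^2\to\mathcal V'^2$ sends each pair to a related pair.* Indeed, take $(u,v)\sim(u',v')$ with its bijection $\pi$. Applying (S2) to $(w,v)\sim(\pi w,v')$ gives a bijection $\pi_w$ for each $w$. Set $\beta(w,z)=(\pi w,\pi_w z)$.

**Proposition 2.** *If a stable relation exists, then every MATLANG sentence and every G²N² takes the same value on $\mathcal G$ and $\mathcal G'$.*

*Proof.* Regard a matrix $M$, a column $x$, a row $r$ and a scalar $s$ as the functions of $(u,v)$ with values $M_{uv}$, $x_u$, $r_v$ and $s$. Call an expression $P$ *matched* if $P(u,v)=P'(u',v')$ whenever $(u,v)\sim(u',v')$. Constants are matched, and so are $I$ and the inputs, by (S1). The property is preserved by

1. pointwise functions of any number of arguments;
2. exchanging $u$ and $v$, by (O1);
3. forming $\sum_w P(u,w)Q(w,v)$, since (S2) identifies the two sums term by term.

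A matrix product is of the third kind if it sums over nodes, and of the first kind otherwise. Transposition is of the second kind. Moreover, $\mathrm{diag}(x)$ is the pointwise product of $I$ and $x$, and $\mathrm{Tr}(M)=\mathbf 1^\top(M\odot I)\mathbf 1$. All remaining operations, including the $L_i$ and the MLPs, are pointwise.

Thus every sentence is matched, and its two values agree because $\sim$ is non-empty. Every channel of a G²N² is matched as well. The bijection $\beta$ therefore preserves all channels, and by (S1) it preserves the diagonal. So the three multisets given to the readout are the same for both graphs. ∎

### 3.4 The expressive power of G²N²

**Theorem 2 (Expressive power of G²N²).**

**(a)** *For every $l$, there is an $l$-layer G²N², independent of the graph, that produces all matrix and vector words of r-$G_{\mathcal L_3}$ of height at most $l$. Its linear blocks and MLPs only copy coordinates.*

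**(b)** *For any two graphs, the following are equivalent:*

1. *3-WL does not distinguish them;*
2. *no G²N² distinguishes them;*
3. *no sentence of $\mathrm{ML}(\mathcal L_3)$ distinguishes them;*
4. *$\mathbf 1^\top x=\mathbf 1^\top x'$ for every vector word $x$ of r-$G_{\mathcal L_3}$.*

*Proof.* (a) This is the induction of [5], with explicit weights. In each layer, take $L_6$ and both MLPs to be the identity. Let $(L_1,L_2)$ and $(L_3,L_4)$ each list all ordered pairs of slices of $\mathcal C$. Let $(L_5,L_7)$ list all pairs formed by a slice of $\mathcal C$ and a column of $H$. The layer then keeps its input and appends the result of every rule applied to it. The words of height $0$ are present at the start, so those of height at most $l$ are present after $l$ layers.

(b) Propositions 1 and 2 show that 1 implies 2 and 3. Statement 2 implies 4, by (a) with a sum readout. Statement 3 implies 4, because $\mathbf 1^\top x$ is a sentence of $\mathrm{ML}(\mathcal L_3)$. Finally, 4 implies 1, by Theorem 1 and Proposition 1. ∎

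Part (a) and the equivalence $1\Leftrightarrow2$ form the main theorem of [5]. The equivalence $3\Leftrightarrow4$ is the grammar reduction theorem of that paper, and $1\Leftrightarrow3$ is the theorem it quotes from [4]. By Proposition 2, statement 3 may equally range over all of MATLANG.

### 3.5 Discussion: this proof in the 3-WL literature

**Positioning w.r.t. Piquenot et al. [5].** The original route passes through $\mathrm{ML}(\mathcal L_3)$, an exhaustive grammar and an intermediate grammar. Theorem 1 needs none of them. It also repairs one step. In [5], transposition is discarded on the ground that the remaining rules preserve symmetry. They do not, since $A\,\mathrm{diag}(A\mathbf 1)$ is not symmetric on the path with three nodes. The set of matrix words is nevertheless closed under $M\mapsto M^*$, and this suffices.

**Positioning w.r.t. Geerts [4].** Section 9 of [4] constructs, round by round, expressions for the indicator matrices of the colour classes. These expressions depend on $\mathcal G$, so a further induction must show that they also give the colour classes of $\mathcal G'$. They use additions and scalar multiples, which must be shown to add no separating power. Relation (1) treats both graphs and all rounds at once, and linear combinations occur only inside Lemma 1.

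**Positioning w.r.t. Maron et al. [2].** The first identity in (2) adapts their idea that the entries of matrix products are power sums, which determine a multiset. They use it to simulate each round, and then apply universal approximation. That argument does not cover the grammar, or networks whose MLPs only copy coordinates. Even its constant monomial, the all-ones matrix, is unavailable, because every matrix word vanishes between different connected components. The vector conditions in (1) and the other three identities in (2) remove this obstacle without any discussion of components.

**Positioning w.r.t. coherent algebras and homomorphism counts.** The link between stable colourings and algebras closed under both matrix products goes back to [1]. Those algebras contain the all-ones matrix by definition. Interpolation in a family closed under products is standard for homomorphism counts [8, 9], and Grohe [10] uses it to obtain the bijections of a pebble game, as we do. One could also reach $4\Rightarrow1$ by combining Dvořák's theorem [8] with a term description of graphs of treewidth two, in the style of [11]. Our proof needs neither of these results. Its tools are classical. What we add is the relation (1) and the family $\mathcal F$, for which the verification reduces to (2).

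## 4 Conclusion

G²N² reaches 3-WL because its grammar expresses the four sums in (2), and these sums determine the multiset that a round of the test inspects. This gives the theorem of [5] without simulating the test, reducing a grammar or approximating a function. Like the original theorem, the result concerns networks of unrestricted depth and width. It does not say how much of this power is retained at the sizes used in practice.

## Appendix A: From 3-WL to stable relations

For a triple $\bar u=(u_1,u_2,u_3)$, let $\bar u[j\leftarrow w]$ be the triple with its $j$-th coordinate replaced by $w$. The initial colour $c_0(\bar u)$ lists the types of all pairs $(u_i,u_j)$. The colour $c_{t+1}(\bar u)$ consists of $c_t(\bar u)$ and the three multisets

$$
\{\!\{\,c_t(\bar u[j\leftarrow w]) : w\in\mathcal V\,\}\!\},\qquad j=1,2,3 .
$$

The 3-WL test distinguishes two graphs if their multisets of $c_t$-colours differs for some $t$.

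*Proof of Proposition 1.* Let $\sim$ be a stable relation satisfying (O1). Taking $w=u$ in (S2) forces $\pi u=u'$ by (S1), so $(u,v)\sim(u',v')$ implies $(u,u)\sim(u',u')$. Call two triples *related* if $(u_i,u_j)\sim(u'_i,u'_j)$ for all $i\ne j$, and hence also for $i=j$. Related triples have the same colour $c_0$.

Given related triples and a position $j$, apply (S2) to the other two positions. This gives a bijection $\pi$ such that $\bar u[j\leftarrow w]$ and $\bar u'[j\leftarrow\pi w]$ are related for all $w$. By induction on $t$, related triples have the same colour $c_t$. Extending $\beta$ from (O2) by one more use of (S2) gives a bijection $\mathcal V^3\to\mathcal V'^3$ that sends each triple to a related one. So 3-WL does not distinguish the graphs.

Conversely, suppose that 3-WL does not distinguish them. The colourings successively refine a partition of the finite set $\mathcal V^3\sqcup\mathcal V'^3$, so for some $t$ the colourings $c_t$ and $c_{t+1}$ induce the same partition. Write $\bar u\approx\bar u'$ when $\bar u\in\mathcal V^3$ and $\bar u'\in\mathcal V'^3$ have the same colour $c_t$. Such triples have the same colour $c_0$, and for each $j$ there is a bijection $\pi$ with

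$$
\bar u[j\leftarrow w]\approx\bar u'[j\leftarrow\pi w]\qquad\text{for all } w. \tag{3}
$$

Since $c_0$ records equalities, taking $w=u_i$ with $i\ne j$ forces $\pi w=u'_i$. Hence copying one coordinate over another preserves $\approx$.

Define $(u,v)\sim(u',v')$ by $(u,v,v)\approx(u',v',v')$. The two graphs share a colour, so copying shows that $\sim$ is non-empty. Condition (S1) follows from equality of $c_0$. For (S2), equation (3) with $j=3$ gives $(u,v,w)\approx(u',v',\pi w)$ for all $w$. Copying coordinates then yields $(u,w,w)\approx(u',\pi w,\pi w)$ and $(w,v,v)\approx(\pi w,v',v')$, as required. ∎
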